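\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[4]
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{example}{\bfseries Example}
\newtheorem{assumption}{\it Assumption}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pa}{\partial}
\newcommand{\di}{{\rm d}}
\newcommand{\om}{\omega}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ta}{\theta}
\newcommand{\dx}[1]{\frac{\pa #1}{\pa x}}

\begin{document}
\title{A Disturbance Observer Whose Order Is Bounded Independently of the State Dimension and Its Application to Safe Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
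\maketitle

\begin{abstract}
Consider a control-affine system with $n$ measured states, driven through a state-dependent matrix by $l$ disturbances that are bounded together with their derivatives. With no structure imposed on this matrix, the immersion and invariance observer of Wang and Xu estimates the total disturbance using $2n+1$ states and the derivative of the control input. This note shows that $\min\{n,l+1\}$ states suffice if the input derivative or an input bound is available, and that one more state suffices if neither is. The system functions need only be continuous, the matrix may change rank, and the disturbance bounds may be unknown. The estimation error enters a ball of tunable radius within a prescribed time, uniformly in the initial conditions and the input. The order $\min\{n,l+1\}$ is optimal in the worst case among time-invariant $C^1$ observers that, started from rest, follow small disturbances with a small relative error. When the disturbance bounds are known and the disturbance relative degree is not below that of the input, the observer also yields a barrier function condition for safety that needs no input integrator.
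\end{abstract}

\section{Introduction}

Control Barrier Functions (CBFs) turn a safety requirement into an affine constraint on the control input, which a Quadratic Program (QP) can enforce online \cite{ames}. If the plant is disturbed, the constraint has to be tightened by the size of whatever remains unknown. A Disturbance Observer (DOB) reduces this margin from the size of the disturbance to the size of an estimation error, and several safe controllers are built on this principle \cite{wx22,das,alan,cheng}. They depend on a DOB with a guaranteed error bound.

For a plant with $n$ states and $l$ disturbances, the classical nonlinear DOB \cite{chen04,chen16} has only $l$ states. It requires, however, a stabilizing solution of a partial differential equation (PDE), which need not exist. Wang and Xu \cite{wx} removed this requirement with their Immersion and Invariance-based DOB (IIDOB), which uses dynamic scaling \cite{ii,ksa}. Their main result \cite[Theorem 1]{wx} makes the estimation error globally Uniformly Ultimately Bounded (UUB) for every $C^2$ disturbance input matrix. The IIDOB has $2n+1$ states and uses the derivative of the control input, which is obtained by adding integrators to the plant.

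Other general designs also grow with $n$. Sliding mode differentiators \cite{levant,ll} are exact, but they use two states per differentiated coordinate and need a known, possibly time-varying, bound on its second derivative. The order in the general theory of Kazantzis--Kravaris/Luenberger observers \cite{ap} is linear in the dimension of the observed system. For linear plants, reduced-order DOBs \cite{kim} and a characterization of minimum-order functional observers \cite{fernando} are available. To our knowledge, no earlier DOB with the generality of \cite{wx} has an order bounded in terms of $l$ alone.

This note makes three contributions, all for noise-free measurement of the full state.
(i) We construct a Corrugation-based DOB (CDOB) of order $\min\{n,l+1\}$ under weaker hypotheses than those of \cite[Theorem 1]{wx}: the system functions need only be continuous. After any prescribed time, the error obeys a tunable bound that is independent of the initial conditions and of the input. The input derivative can be replaced by an input bound, or dispensed with at the cost of one state. If the disturbance input matrix is $C^1$ with full column rank and an amplitude bound on the disturbance is known, a variant of order $\min\{n,l+1\}$ is asymptotically exact for constant disturbances under arbitrary inputs.
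(ii) For all $n$ and $l$, we exhibit a smooth plant for which every time-invariant $C^1$ observer that is accurate from rest (Definition \ref{def:acc}) has at least $\min\{n,l+1\}$ states. Hence the worst-case order in this class is determined exactly.
(iii) For known disturbance bounds, and a disturbance relative degree not below that of the input, we derive a CBF-QP that acts directly on the control input and ensures safety as long as it is feasible.

The reduction of the order rests on the corrugations that Kuiper \cite{kuiper}, following Nash \cite{nash}, used for isometric embeddings and that Gromov developed into convex integration \cite{gromov}. That theory produces maps that are immersive along a distribution of constant rank \cite{datta,ddl}. We adapt the construction to a continuous matrix of varying rank, and we design an observer that works globally with the resulting map.

Section \ref{sec:pre} states the problems. Section \ref{sec:dob} constructs the observer, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:cbf} treats safe control. Sections \ref{sec:ex} and \ref{sec:con} contain examples and the conclusion.

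\subsubsection*{\textbf{Notation}}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the induced norm for matrices. The $i$-th coordinate vector is $\mathbf{e}_i$, gradients are rows, and smooth means $C^\infty$. For a $C^1$ matrix function $M(x)$, let $M'[a]=\sum_i a_i\,\pa M/\pa x_i$ and $\|M'\|=\max_{\|a\|=1}\|M'[a]\|$. For $M$ of full column rank, $M^\dagger=(M^\top M)^{-1}M^\top$. The function $\sinh$ acts entrywise. Relations involving time derivatives hold almost everywhere.

\section{Background and Problem Statement}
\label{sec:pre}

\subsection{Background}

We study the system
\begin{equation}
\dot x=f(x)+g(x)u+p(x)w(t),\label{sys}
\end{equation}
with measured state $x\in\R^n$, control input $u\in\R^m$, and disturbance $w\in\R^l$. The functions $f,g,p$ are known. The total disturbance is $d=p(x)w$, and the error of an estimate $\hat d$ is $e_d=\hat d-d$. The \emph{order} of an observer is the dimension of its state.

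The classical DOB \cite{chen04,chen16} selects $q:\R^n\to\R^l$ and can be written as
\begin{equation}
\hat w=q(x)-\xi,\qquad \dot\xi=\dx{q}(f+gu+p\hat w).\label{classical}
\end{equation}
Then $\dot{\hat w}=\dx{q}p\,(w-\hat w)$, so $-\dx{q}p$ must be stable at every $x$. This may be impossible even if $p$ has full column rank. For instance, if $l=1$ and the vector field $p$ has a closed orbit, then $\dx{q}p$ vanishes where $q$ is largest on that orbit. The IIDOB avoids this difficulty by estimating all $n$ entries of $d$, with the help of a copy of the state and a scaling factor. We will instead give $q$ one additional component.

\subsection{Problem Statement}

Throughout, $f,g,p$ are continuous, and $u$ is measurable and locally bounded. A trajectory is any locally absolutely continuous solution of \eqref{sys} on an interval $[0,t^*)$, $t^*\le\infty$. Neither $x$ nor $u$ is assumed to be bounded on $[0,t^*)$. The assumption on the disturbance is that of \cite{wx}.

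\begin{assumption}\label{as:w}
The function $w$ is Lipschitz, with $\|w\|\le\om_0$ and $\|\dot w\|\le\om_1$. The constants $\om_0,\om_1\ge0$ are unknown unless stated otherwise.
\end{assumption}

We abbreviate
\begin{equation}
N=\min\{n,l+1\},\qquad \Omega=\om_0+\om_0^2+\om_1.
\end{equation}

\begin{problem}\label{prob1}
Under Assumption \ref{as:w}, construct an observer of the smallest possible order for which $e_d$ is globally UUB, with a bound that is independent of the trajectory and can be made arbitrarily small by tuning.
\end{problem}

\begin{problem}\label{prob2}
Given $\C=\{x:h(x)\ge0\}$ and known $\om_0,\om_1$, use this observer to find an affine constraint on $u$ that keeps $x$ in $\C$.
\end{problem}

\begin{remark}
Tunability is essential in Problem \ref{prob1}. If $p$ is bounded, the estimate $\hat d=0$ already has a bounded error and uses no states.
\end{remark}

\section{CDOB Design}
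\label{sec:dob}

The design has two steps. We first find a map $q:\R^n\to\R^N$ such that $pw$ can be approximately recovered from $\dx{q}pw$. We then estimate $\dx{q}pw$ with $N$ states.

Let $U_k=\{x:k-1<\|x\|<k+1\}$ for $k=0,1,\dots$. These shells cover $\R^n$, and shells whose indices have the same parity are disjoint. Fix smooth functions $\chi_k$ with compact support in $U_k$ such that $\sum_k\chi_k^2=1$.

\begin{lemma}\label{lem:q}
Let $p:\R^n\to\R^{n\times l}$ be continuous and $\delta\in(0,1]$. There exist smooth maps $q:\R^n\to\R^N$, $F:\R^n\to\R^{N\times l}$, and $R:\R^n\to\R^{n\times N}$ such that, on all of $\R^n$,
\begin{equation}
\left\|\dx{q}p-F\right\|\le\delta,\quad \|RF-p\|\le\delta,\quad \|R\|\le1.\label{qFR}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\eta=\delta/3$ and $M(x)=n\big(3+(1+\|p(x)\|)/\eta\big)$. By a partition of unity, there is a smooth $\bar p$ with $\|p-\bar p\|\le\eta/M$ everywhere. If $N=n$, take $q=x$, $F=\bar p$, and $R=I_n$. From now on, let $N=l+1$.

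\emph{Step 1: Decomposition.} Let $\chi^{\rm e}$ and $\chi^{\rm o}$ be the sums of the $\chi_k$ over even and odd $k$, so that $(\chi^{\rm e})^2+(\chi^{\rm o})^2=1$. Enumerate the set $\{\chi^{\rm e},\chi^{\rm o}\}\times[n]$ as $(\mu_j,i_j)$, $j\in[2n]$. The rows $a_j=\mu_j\mathbf{e}_{i_j}^\top\bar p$ satisfy
\begin{equation}
\sum_{j=1}^{2n}a_j^\top a_j=\bar p^\top\bar p.\label{decomp}
\end{equation}

\emph{Step 2: Corrugation.} Start from the constant matrix $F_0=\eta[I_l\ \ 0]^\top\in\R^{(l+1)\times l}$. Suppose that a smooth $F_{j-1}$ with $F_{j-1}^\top F_{j-1}\succeq\eta^2I_l$ has been constructed. Let $\nu_j$ be the unit vector orthogonal to its columns with $\det[F_{j-1}\ \nu_j]>0$. It is a normalized vector of cofactors and hence is smooth. Let $b_j=(F_{j-1}^\dagger)^\top a_j^\top$, so that
\begin{equation}
F_{j-1}^\top b_j=a_j^\top,\quad b_j^\top\nu_j=0,\quad \|b_j\|\le\|\bar p\|/\eta.\label{bj}
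\end{equation}
For $s\in\R$, define
\begin{equation}
\Gamma_j(x,s)=\tfrac14\sin(2s)\,b_j(x)-\sqrt2\cos(s)\,\nu_j(x).
\end{equation}
On each shell $U_k$ of the parity of $\mu_j$, choose a constant frequency $\Lambda_j>0$, depending on $k$, such that
\begin{equation}
\frac{\|p(x)\|}{\Lambda_j}\left\|\dx{(\mu_j\Gamma_j)}(x,s)\right\|\le\frac{\eta}{2n}\label{freq}
\end{equation}
for all $x\in U_k$ and $s\in\R$. This is possible because $\Gamma_j$ is periodic in $s$ and $\mu_j=\chi_k$ on $U_k$. On these shells, put $s_j=\Lambda_jx_{i_j}$ and
\begin{align}
Q_j&=\Lambda_j^{-1}\mu_j(x)\Gamma_j(x,s_j),\\
c_j&=\frac{\pa\Gamma_j}{\pa s}(x,s_j)=\tfrac12\cos(2s_j)b_j+\sqrt2\sin(s_j)\nu_j,\\
F_j&=F_{j-1}+c_ja_j.
\end{align}
Elsewhere, put $Q_j=0$, $c_j=0$, and $F_j=F_{j-1}$. Because of the factor $\mu_j$ in $Q_j$ and $a_j$, both $Q_j$ and $F_j$ are smooth on $\R^n$.

On the shells, \eqref{bj} gives $F_{j-1}^\top c_j=\frac12\cos(2s_j)a_j^\top$ and $\|c_j\|^2\ge2\sin^2s_j=1-\cos(2s_j)$. Therefore
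\begin{align}
F_j^\top F_j&=F_{j-1}^\top F_{j-1}+\big(\cos(2s_j)+\|c_j\|^2\big)a_j^\top a_j\nonumber\\
&\succeq F_{j-1}^\top F_{j-1}+a_j^\top a_j.\label{gain}
\end{align}
The inequality also holds off the shells, where $a_j=0$. In particular $F_j^\top F_j\succeq\eta^2I_l$, and the induction continues.

\emph{Step 3: Estimates.} Define
\begin{equation*}
q=\sum_{j=1}^{2n}Q_j,\qquad F=F_{2n},\qquad R=\bar pF^\dagger.
\end{equation*}
Then $RF=\bar p$, which gives the second inequality in \eqref{qFR}. By \eqref{decomp} and \eqref{gain}, $F^\top F\succeq\bar p^\top\bar p$. Hence $\|Ry\|\le\|FF^\dagger y\|\le\|y\|$ for all $y$, which gives the third.

For the first, let $A=\sum_j\mu_jc_j\mathbf{e}_{i_j}^\top$. Then $F=F_0+A\bar p$, and \eqref{bj} gives $\|A\|\le2n\big(\|\bar p\|/(2\eta)+\sqrt2\big)\le M$. By the chain rule and \eqref{freq}, $\dx{q}=A+E$ with $\|Ep\|\le\eta$. Thus
\begin{equation*}
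\dx{q}p-F=A(p-\bar p)+Ep-F_0,
\end{equation*}
and each of the three terms has norm at most $\eta$.
\end{IEEEproof}

\begin{remark}
The profile $\Gamma_j$ is Kuiper's \cite{kuiper}. For smooth $p$ of full column rank, a map $q$ into $\R^{l+1}$ with $\dx{q}p$ injective can also be obtained from Gromov's $h$-principle; see \cite[Proposition 3.6]{datta}. When the rank varies, there is no distribution to which that result applies, and $\dx{q}p$ has no well-defined normal along which to corrugate. The small fictitious matrix $F_0$ supplies the normal at every point, at the cost of an error $\eta$.
\end{remark}

The observer uses a state-dependent time constant, provided by the next lemma.

\begin{lemma}\label{lem:tau}
For every continuous $\Psi:\R^n\to[0,\infty)$, there is a smooth $\tau:\R^n\to(0,\infty)$ with $\big(\tau+\|\dx{\tau}\|\big)\Psi\le1$.
\end{lemma}

\begin{IEEEproof}
By compactness of the supports, there are constants $\tau_k>0$ with $\tau_k\big(\chi_k^2+\|\pa(\chi_k^2)/\pa x\|\big)\Psi\le\frac12$. Each point lies in at most two shells, so $\tau=\sum_k\tau_k\chi_k^2$ has the required property.
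\end{IEEEproof}

Fix an accuracy $\ep\in(0,1]$ and a rate $\ga>0$, and let $\delta=\ep/(9\sqrt N)$. Take any smooth $q,F,R$ satisfying \eqref{qFR}. By Lemma \ref{lem:tau}, there is a smooth $\tau>0$ such that, on $\R^n$,
\begin{subequations}\label{tau}
\begin{align}
\tau\big(\|F\|+\|F'\|(\|f\|+\|g\|+\|p\|)\big)&\le\delta,\label{tau:a}\\
\left\|\dx{\tau}\right\|\|p\|(1+\|F\|)&\le\delta,\label{tau:b}\\
2\ga\sqrt N\big(2+\|F\|^2/\delta\big)\tau&\le1.\label{tau:c}
\end{align}
\end{subequations}
The observer also uses a scalar gain $r\ge1$, which is selected according to what is known about the input.

(A) If $u$ is locally absolutely continuous and $\dot u$ is available, as in \cite{wx}, let $r=\sqrt{1+\|u\|^2}$, so that $\dot r=u^\top\dot u/r$.

(B) If $\|u\|\le\bar u$ for a known $\bar u$, let $r=\max\{1,\bar u\}$, so that $\dot r=0$.

(C) For an arbitrary input, let $r$ be an additional state with
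\begin{equation}
\dot r=-\ga(r-1)+\frac{r^2}{\tau(x)}(\|u\|-r)_+,\quad r(0)\ge1.\label{r}
\end{equation}

In each case $\dot r$ is known. None of these choices involves $\om_0$ or $\om_1$. Our main result is the following.

\begin{theorem}\label{thm:dob}
Let $f,g,p$ in \eqref{sys} be continuous, and let Assumption \ref{as:w} hold. With $q,F,R,\tau,r$ as above, define the CDOB
\begin{subequations}\label{dob}
\begin{align}
\hat d&=R(x)\sinh\zeta,\qquad \zeta=\frac{r}{\tau(x)}\big(q(x)-\xi\big),\\
\dot\xi&=\dx{q}(f+gu)+\sinh\zeta\nonumber\\
&\quad+\left(\frac{\dot r}{r}-\frac1\tau\dx{\tau}(f+gu)\right)(q-\xi).
\end{align}
\end{subequations}
Its order is $N=\min\{n,l+1\}$ in cases (A) and (B), and $N+1$ in case (C). Along every trajectory and for every $\xi(0)\in\R^N$, its solution exists on $[0,t^*)$ and satisfies
\begin{equation}
\|e_d(t)\|\le\min\left\{\|z(0)\|e^{-\ga t},\frac{1}{e^{\ga t}-1}\right\}+\ep\Omega,\label{main}
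\end{equation}
where $z=\sinh\zeta-F(x)w$ and the second entry of the minimum is $+\infty$ at $t=0$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: The gain.} In case (C), $\dot r\ge0$ if $r\le1$, and $\dot r\le0$ if $r\ge\max\{1,\|u\|\}$. Hence $r$ exists on $[0,t^*)$ and
\begin{equation}
1\le r(t)\le\max\Big\{r(0),\sup_{[0,t]}\|u\|\Big\}.\label{rbound}
\end{equation}
Put $\varsigma=1/r$ in case (C), and $\varsigma=0$ in cases (A) and (B), where $\|u\|\le r$. In all three cases,
\begin{equation}
0\le\varsigma\le1,\qquad \dot\varsigma\le\ga-\frac{(\|u\|-r)_+}{\tau}.\label{sigma}
\end{equation}

\emph{Step 2: The error dynamics.} The right-hand side of \eqref{dob} is locally Lipschitz in $\xi$. We work on the maximal interval of existence of $\xi$. Differentiating $\zeta$ and using \eqref{sys} and \eqref{dob} gives
\begin{equation*}
\dot\zeta=\frac r\tau\left(\dx{q}pw-\sinh\zeta-\kappa\zeta\right),\qquad \kappa=\frac1r\dx{\tau}pw.
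\end{equation*}
Let $K_i=(r/\tau)\cosh\zeta_i$ and $\Delta=\dx{q}p-F$. For $i\in[N]$,
\begin{equation}
\dot z_i=K_i\big(-z_i+(\Delta w)_i-\kappa\zeta_i\big)-\frac{\di}{\di t}(Fw)_i.\label{dz}
\end{equation}
We bound the three perturbations in \eqref{dz}. First, $|(\Delta w)_i|\le\delta\Omega$ by \eqref{qFR}.

Second, $|\kappa|\le\delta\om_0/(1+\|F\|)$ by \eqref{tau:b}. Since $|\sinh a|\ge|a|+|a|^3/6\ge a^2/2$ for all real $a$, we have $\zeta_i^2\le2|z_i|+2\|F\|\om_0$. Therefore
\begin{align}
|\kappa\zeta_i|&\le|\kappa|\sqrt{2|z_i|}+|\kappa|\sqrt{2\|F\|\om_0}\nonumber\\
&\le\tfrac12|z_i|+\delta^2\om_0^2+\delta\om_0^{3/2}\le\tfrac12|z_i|+\delta\Omega.\label{damp}
\end{align}
The second inequality uses Young's inequality and $\sqrt{2\|F\|}\le1+\|F\|$. The third uses $\delta\le\frac12$ and $\om_0^{3/2}\le\Omega/2$.

Third, $\frac{\di}{\di t}(Fw)=F\dot w+F'[f+gu+pw]w$. From $\|u\|\le r+(\|u\|-r)_+$, $r\ge1$, and \eqref{tau:a},
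\begin{equation*}
\left\|\frac{\di}{\di t}(Fw)\right\|\le\frac r\tau\delta\Omega+\frac{\delta\om_0}{\tau}(\|u\|-r)_+.
\end{equation*}
Since $K_i\ge r/\tau$, the three bounds show that, wherever $z_i\ne0$,
\begin{equation}
\frac{\di|z_i|}{\di t}\le-\frac{K_i}{2}\big(|z_i|-6\delta\Omega\big)+\frac{\delta\om_0}{\tau}(\|u\|-r)_+.\label{dabs}
\end{equation}

\emph{Step 3: A Lyapunov inequality.} Let $V_i=|z_i|+\delta\om_0\varsigma-8\delta\Omega$, so that
\begin{equation}
|z_i|-8\delta\Omega\le V_i\le|z_i|-7\delta\Omega.\label{sand}
\end{equation}
Suppose that $V_i>0$, which implies $z_i\neq0$. By \eqref{tau:c}, $K_i\ge2\ga$, and so $\ga\delta\om_0\le K_i\delta\Omega/2$. The terms containing $(\|u\|-r)_+$ in \eqref{sigma} and \eqref{dabs} cancel, and we obtain
\begin{equation*}
\dot V_i\le-\frac{K_i}{2}\big(|z_i|-7\delta\Omega\big)\le-\frac{K_i}{2}V_i.
\end{equation*}
Moreover, by \eqref{sand},
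\begin{equation*}
V_i\le|\sinh\zeta_i|+\|F\|\om_0-\delta\om_0^2\le|\sinh\zeta_i|+\|F\|^2/\delta.
\end{equation*}
Together with \eqref{tau:c}, this gives
\begin{equation*}
1+\sqrt NV_i\le\sqrt N\big(2+\|F\|^2/\delta\big)\cosh\zeta_i\le\frac{K_i}{2\ga}.
\end{equation*}
Consequently,
\begin{equation}
\dot V_i\le-\ga V_i\big(1+\sqrt NV_i\big)\quad\text{whenever }V_i>0.\label{ric}
\end{equation}

\emph{Step 4: Conclusion.} If $V_i(t)>0$, then \eqref{ric} implies $V_i>0$ on $[0,t]$. On that interval $\frac{\di}{\di t}V_i^{-1}\ge\ga(V_i^{-1}+\sqrt N)$, so
\begin{equation*}
V_i(t)^{-1}\ge V_i(0)^{-1}e^{\ga t}+\sqrt N(e^{\ga t}-1).
\end{equation*}
By \eqref{sand}, whatever the sign of $V_i(t)$,
\begin{equation*}
|z_i(t)|\le\min\left\{|z_i(0)|e^{-\ga t},\frac{1}{\sqrt N(e^{\ga t}-1)}\right\}+8\delta\Omega.
\end{equation*}
Thus $z$ is bounded. It follows that
\begin{equation}
\xi=q-(\tau/r)\operatorname{arsinh}(z+Fw)\label{xi}
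\end{equation}
cannot escape before $t^*$, so the solution exists on $[0,t^*)$. Finally, $e_d=Rz+(RF-p)w$, and \eqref{qFR} gives $\|e_d\|\le\|z\|+\delta\Omega$. Since $(8\sqrt N+1)\delta\le\ep$, the bound \eqref{main} follows.
\end{IEEEproof}

\begin{remark}
Case (A) contains the setting of \cite[Theorem 1]{wx}, which assumes $f,g\in C^1$ and $p\in C^2$ and uses $2n+1$ states. With a scalar disturbance, for example, the CDOB has at most two states for every $n$. The conclusion is also stronger. Given $T,\ep_0>0$, the choice $\ga=T^{-1}\ln(1+1/\ep_0)$ gives $\|e_d(t)\|\le\ep_0+\ep\Omega$ for all $t\ge T$ and all initial conditions. For fixed tuning and large disturbances, the ultimate bound grows like $\om_0^2+\om_1$, while the one in \cite[Remark 3]{wx} grows like $\om_0^4+\om_1^2$. By \eqref{rbound} and \eqref{xi}, the observer state and the gains $K_i$ remain bounded whenever $x$ and $u$ do.
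\end{remark}

\begin{remark}
The derivative of $\tau(x)$ contains the unknown $w$, and this produces the term $\kappa\zeta_i$ in \eqref{dz}. By \eqref{damp}, the superlinear injection dominates it for every $\om_0$, so no state copy or dynamic scaling is needed. Superlinear terms are a known means of obtaining convergence times that are independent of the initial condition \cite{apa,polyakov}, and Riccati-type gain updates related to \eqref{r} go back to \cite{praly}. The gains in \eqref{tau} and the frequencies in \eqref{freq} can be very large, and we make no claim about measurement noise.
\end{remark}

The bound \eqref{main}, like that of the IIDOB, does not vanish for constant disturbances. When $p$ has full column rank and $\om_0$ is known, the exactness of the classical DOB can be recovered with the same order, without $\dot u$ or an input bound.

\begin{proposition}\label{prop}
Let $f,g$ be continuous, and let $p\in C^1$ have full column rank everywhere. Suppose that Assumption \ref{as:w} holds with known $\om_0$, and let $\ga>0$. There exist a smooth $q:\R^n\to\R^N$, an invertible $C^1$ matrix $S(x)\in\R^{N\times N}$ whose first $l$ columns are $\dx{q}p$, and a smooth $\tau>0$ with
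\begin{equation}
2\ga\tau\le1,\qquad 6\om_0\|S^{-1}\|\|(\tau S)'\|\|p\|\le1.\label{tau2}
\end{equation}
For any such $q,S,\tau$, let $\zeta=(\tau S)^{-1}(q-\xi)$, let $\hat w$ be the projection of $(\zeta_1,\dots,\zeta_l)$ onto the ball $\{\|w\|\le\om_0\}$, and let
\begin{equation}
\dot\xi=\dx{q}(f+gu)+S\zeta-(\tau S)'[f+gu+p\hat w]\zeta.\label{dob2}
\end{equation}
Then, along every trajectory and for every $\xi(0)$, the solution exists on $[0,t^*)$ and
\begin{equation}
\|\hat w(t)-w(t)\|\le\|e(0)\|e^{-\ga t}+\om_1/\ga,\label{exact}
\end{equation}
where $e=\zeta-\bar w$ and $\bar w\in\R^N$ is $w$ padded with a zero if $N>l$.
\end{proposition}

\begin{IEEEproof}
If $n=l$, take $q=x$ and $S=p$. Otherwise, apply Lemma \ref{lem:q} with $\delta=1/3$ to the matrix $\tilde p=p(p^\top p)^{-1/2}$, whose columns are orthonormal. Then $\|R\dx{q}\tilde p-\tilde p\|\le2/3$, so $\dx{q}\tilde p$ and $\dx{q}p$ are injective. Appending the positively oriented unit normal to $\dx{q}p$ gives $S$. Lemma \ref{lem:tau} gives $\tau$.

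Differentiating $\tau S\zeta=q-\xi$ and using $\dx{q}pw=S\bar w$ yields
\begin{equation*}
\tau\dot\zeta=-e+S^{-1}(\tau S)'[p(\hat w-w)]\zeta.
\end{equation*}
We have $\|\hat w-w\|\le\min\{\|e\|,2\om_0\}$ and $\|\zeta\|\le\|e\|+\om_0$, so $\|\hat w-w\|\|\zeta\|\le3\om_0\|e\|$. By \eqref{tau2}, the last term above has norm at most $\|e\|/2$. Hence $\frac{\di}{\di t}\|e\|\le-\ga\|e\|+\om_1$. This excludes an escape before $t^*$ and gives \eqref{exact}.
\end{IEEEproof}

\section{Lower Bounds on the Observer Order}
\label{sec:lower}

We now show that the order $N$ cannot be reduced in general. Consider any observer
\begin{equation}
\dot\xi=\alpha(t,\xi,x,u,\dot u),\quad \hat d=\beta(t,\xi,x,u,\dot u),\quad \xi\in\R^k,\label{general}
\end{equation}
where $\alpha$ is continuous and locally Lipschitz in $\xi$.

\begin{definition}\label{def:acc}
Observer \eqref{general} is \emph{accurate from rest} if there are $\ep\in(0,1)$, $\bar\om>0$, and a continuous map $\xi_0:\R^n\to\R^k$ with the following property. Whenever $u\equiv0$, $w(0)=0$, $\xi(0)=\xi_0(x(0))$, and Assumption \ref{as:w} holds with $\om_0+\om_1\le\bar\om$, the observer solution exists on $[0,t^*)$ and $\|e_d\|\le\ep(\om_0+\om_1)$ there.
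\end{definition}

No stability property is required in this definition. The CDOB with accuracy parameter less than $1/2$ satisfies it with $\xi(0)=q(x(0))$ and $\bar\om=1$, because then $z(0)=0$. A suitably tuned IIDOB, started with $\hat x(0)=x(0)$ and $\hat d(0)=0$, satisfies it by \cite[(25) and (27)]{wx}.

\begin{theorem}\label{thm:lower}
For all $n,l\ge1$, there is a smooth bounded $p:\R^n\to\R^{n\times l}$ such that every observer \eqref{general} for $\dot x=p(x)w$ that is accurate from rest satisfies:

(i) $k\ge\min\{n,l\}$;

(ii) $k\ge\min\{n,l+1\}$, if $\alpha$ and $\beta$ are $C^1$ and do not depend on $t$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: The plant.} If $n\le l$, take $p=[I_n\ 0]$ and use only the first $n$ entries of $w$. We may then assume $l=n$, and we put $\sigma(\ta)=\ta$.

If $n>l$, embed the $l$-torus in $\R^{l+1}\subseteq\R^n$. This is done inductively, starting from a circle: translate a torus so that its last coordinate $y$ is positive, and replace $y$ by $(y\cos\vartheta,y\sin\vartheta)$. Let $\sigma:\R^l\to\R^n$ be the resulting periodic parametrization, scaled so that all singular values of $\pa\sigma/\pa\ta$ are at least $1$. Define $p(\sigma(\ta))=\pa\sigma/\pa\ta$, and extend $p$ to a smooth function with compact support.

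In both cases, $x=\sigma(\ta)$ with $\dot\ta=w$ is a trajectory. Along it, with $u\equiv0$, the estimate $\hat w=(\pa\sigma/\pa\ta)^\dagger\hat d$ satisfies $\|\hat w-w\|\le\|e_d\|$. The observer takes the form $\dot\xi=\bar\alpha(t,\xi,\ta)$, $\hat w=\bar\beta(t,\xi,\ta)$.

\emph{Step 2: Test disturbances.} Choose $T$ with $\ep'=\ep(1+4/T)<1$. Let $\phi(t)=3t^2/T^2-2t/T$ on $[0,T]$, and $\phi=1$ afterwards. Then
\begin{equation*}
\phi(0)=0,\quad \phi(T)=1,\quad \int_0^T\phi\,\di t=0,
\end{equation*}
and $|\phi|\le1$, $|\dot\phi|\le4/T$. Fix $\ta(0)=\ta_0$. For small $c\in\R^l$, let $\Xi(c)$ be the observer state at time $T$ when $w=\phi c$ and $\xi(0)=\xi_0(\sigma(\ta_0))$. The map $\Xi$ is continuous. Since $\ta(T)=\ta_0$ and $w(T)=c$, accuracy from rest gives
\begin{equation}
\|\bar\beta(T,\Xi(c),\ta_0)-c\|\le\ep'\|c\|.\label{test}
\end{equation}
If $k<l$, the Borsuk--Ulam theorem on a small sphere gives $c\ne0$ with $\Xi(c)=\Xi(-c)$. Then \eqref{test} implies $2\|c\|\le2\ep'\|c\|$, which is impossible. This proves (i), and also (ii) when $n\le l$.

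\emph{Step 3: The rest states.} It remains to exclude $k=l<n$ for a time-invariant $C^1$ observer. In this case $\Xi$ is $C^1$ near $0$, and \eqref{test} gives
\begin{equation*}
\left\|\frac{\pa\bar\beta}{\pa\xi}(\Xi(0),\ta_0)\frac{\pa\Xi}{\pa c}(0)-I_l\right\|\le\ep'<1.
\end{equation*}
Both factors are square, so both are invertible, for every $\ta_0$.

For $c=0$, accuracy gives $\bar\beta(\xi(t),\ta_0)=0$ for all $t$. Differentiating at $t=T$ and using the invertibility of $\pa\bar\beta/\pa\xi$, we find $\bar\alpha(\Xi(0),\ta_0)=0$. By uniqueness of solutions, $\xi$ is constant, so $\Xi(0)=\xi_0(\sigma(\ta_0))$. Thus the continuous periodic map $\pi=\xi_0\circ\sigma$ satisfies
\begin{equation}
\bar\alpha(\pi(\ta),\ta)=0,\qquad \bar\beta(\pi(\ta),\ta)=0\label{rest}
\end{equation}
for all $\ta$. The implicit function theorem, applied to the second identity, shows that $\pi$ is $C^1$.

\emph{Step 4: An invisible direction.} Take $\ta_0$ to be a maximizer of the first entry of $\pi$. The first row of the square matrix $\frac{\pa\pi}{\pa\ta}(\ta_0)$ vanishes, so this matrix has a null vector $c_*\ne0$. Differentiating the first identity in \eqref{rest} gives $\frac{\pa\bar\alpha}{\pa\ta}c_*=0$ at $(\pi(\ta_0),\ta_0)$. The derivative $y(t)$ of $\xi(t)$ with respect to $c$, at $c=0$ and in the direction $c_*$, therefore solves
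\begin{equation*}
\dot y=\frac{\pa\bar\alpha}{\pa\xi}y+\frac{\pa\bar\alpha}{\pa\ta}c_*\int_0^t\phi(s)\,\di s=\frac{\pa\bar\alpha}{\pa\xi}y,\quad y(0)=0.
\end{equation*}
Hence $\frac{\pa\Xi}{\pa c}(0)c_*=y(T)=0$, which contradicts Step 3.
\end{IEEEproof}

\begin{remark}
For $f,g\in C^1$, the CDOB in cases (A) and (B) is time-invariant and $C^1$. Theorems \ref{thm:dob} and \ref{thm:lower} thus show that, in these cases, the worst-case minimal order among such observers that are accurate from rest is exactly $\min\{n,l+1\}$. Particular plants may admit fewer states. By (i), time-varying or merely Lipschitz observers can save at most one state in the worst case. The use of the Borsuk--Ulam theorem follows the lower bounds for nonlinear widths in \cite{dhm}. Step 4 rests on the classical fact that a closed $l$-manifold has no immersion into $\R^l$.
\end{remark}

\section{CDOB-CBF-QP-based Safe Controller}
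\label{sec:cbf}

Because the IIDOB needs $\dot u$, the safe controller in \cite[Theorem 2]{wx} is designed for a plant with $m$ added integrators, and it uses a further filter with $n$ states. In cases (B) and (C), the CDOB needs neither. Problem \ref{prob2} can therefore be solved by the standard tightening of a CBF constraint with an error bound \cite{das,cheng}.

Let $\iota\ge1$, let $h\in C^\iota$ and $f\in C^{\iota-1}$, and suppose that
\begin{equation}
L_gL_f^jh=0,\quad L_pL_f^jh=0,\quad 0\le j\le\iota-2,\label{reldeg}
\end{equation}
on $\R^n$. Thus neither $u$ nor $w$ appears before the $\iota$-th derivative of $h$. For constants $\la_0,\dots,\la_{\iota-1}>0$, define, as in \cite{nguyen},
\begin{equation*}
h_0=h,\qquad h_i=L_fh_{i-1}+\la_{i-1}h_{i-1},\quad i\in[\iota-1].
\end{equation*}

\begin{theorem}\label{thm:cbf}
Suppose that the hypotheses of Theorem \ref{thm:dob} and condition \eqref{reldeg} hold, and that $\om_0,\om_1$ are known. Start the CDOB at $\xi(0)=q(x(0))$, and define
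\begin{align*}
\varrho(t)&=\|F(x(0))\|\om_0e^{-\ga t}+\ep\Omega,\\
\psi_0&=\dx{h_{\iota-1}}(f+\hat d)-\left\|\dx{h_{\iota-1}}\right\|\varrho+\la_{\iota-1}h_{\iota-1},\\
\psi_1&=L_gh_{\iota-1}.
\end{align*}
If $h_i(x(0))\ge0$ for $0\le i\le\iota-1$ and $\psi_0+\psi_1u\ge0$ along a trajectory, then $x(t)\in\C$ for all $t\in[0,t^*)$.
\end{theorem}

\begin{IEEEproof}
Since $z(0)=-F(x(0))w(0)$, \eqref{main} gives $\|e_d\|\le\varrho$. Therefore
\begin{align*}
\dot h_{\iota-1}+\la_{\iota-1}h_{\iota-1}&=\psi_0+\psi_1u+\left\|\dx{h_{\iota-1}}\right\|\varrho\\
&\quad-\dx{h_{\iota-1}}e_d\ \ge0,
\end{align*}
and $h_{\iota-1}$ stays nonnegative. By \eqref{reldeg}, $\dot h_{i-1}+\la_{i-1}h_{i-1}=h_i$ for $i\in[\iota-1]$. Descending induction gives $h_0\ge0$.
\end{IEEEproof}

Given a nominal input $u_{nom}$, the corresponding safety filter is
\begin{equation}
\min_u\ \|u-u_{nom}\|^2\quad\text{s.t.}\quad\psi_0+\psi_1u\ge0.\label{qp}
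\end{equation}
In case (C), it is feasible wherever $\psi_1\ne0$. In case (B), the constraint $\|u\|\le\bar u$ must be added, and feasibility is a separate requirement. The constraint in \eqref{qp} is tighter than the one based on the true disturbance by at most $2\|\pa h_{\iota-1}/\pa x\|\varrho(t)$. The observer and the safety filter together have at most $l+2$ states, compared with $3n+m+1$ in \cite{wx}.

\section{Examples}
\label{sec:ex}

We give two designs in closed form. Both are verified analytically, and no simulations are reported.

\begin{example}
Consider the system of \cite[Example 1]{wx}, in which $f=[x_2\ \ x_1x_2]^\top$, $g={\rm diag}[1,1+\sin^2x_1]$, and $p=x\in\R^2$. The matrix $p$ loses rank at the origin. Here $N=2$, and \eqref{qFR} holds with $q=F=x$ and $R=I_2$. Take
\begin{equation*}
\tau=\frac{c}{1+\|x\|^2},\qquad c=\frac{\delta}{4\max\{1,\ga\}}.
\end{equation*}
Since $\|f\|\le(1+\|x\|^2)/2$, $\|g\|\le2$, and $\|F'\|=1$, the left-hand sides of \eqref{tau} are at most $7c/2$, $3c$, and $2\sqrt2\ga c/\delta$. Hence Theorem \ref{thm:dob} applies. The CDOB has two states if it uses $\dot u$, and three in case (C). The IIDOB has five states and two input integrators.
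\end{example}

\begin{example}
Let $n=3$ and $l=1$, let $f,g$ be continuous, and let
\begin{equation*}
p=[-x_2\ \ \ x_1\ \ \ 1-x_1^2-x_2^2]^\top.
\end{equation*}
This field never vanishes, but $\sigma(\ta)=[\cos\ta\ \sin\ta\ 0]^\top$ is a closed orbit, so no stabilizing $q$ exists for \eqref{classical}. When $f=0$, the proof of Theorem \ref{thm:lower} applies to this orbit and excludes every time-invariant $C^1$ observer of order one that is accurate from rest. Now take
\begin{equation*}
q=\begin{bmatrix}x_3+x_1x_2\\x_1\end{bmatrix},\qquad
S=\begin{bmatrix}1-2x_2^2&x_2\\-x_2&1-2x_2^2\end{bmatrix}.
\end{equation*}
The first column of $S$ is $\dx{q}p$, and $\det S=1-3x_2^2+4x_2^4\ge7/16$. Moreover, $\|S^{-1}\|\|S\|=1$ and $\|S^{-1}\|^2\|S'\|^2=(1+16x_2^2)/\det S\le25$. For $\tau=c/(1+x_1^2+x_2^2)$, we have $\|\dx{\tau}\|\le\tau$ and $\tau\|p\|\le c$. Thus \eqref{tau2} holds with $c=1/(2\ga+36\om_0)$. For known $\om_0$, observer \eqref{dob2} has two states and recovers constant disturbances exponentially under any input. For $f,g\in C^1$, the IIDOB for this system has seven states.
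\end{example}

\section{Conclusion}
\label{sec:con}

For continuous control-affine systems with measured state and bounded Lipschitz disturbances, we showed that the total disturbance can be estimated globally, with tunable accuracy and convergence time, by an observer of order $\min\{n,l+1\}$ when the input derivative or an input bound is available. This order is optimal in the worst case among time-invariant $C^1$ observers that are accurate from rest. One further state handles arbitrary inputs without their derivative, and we do not know whether that state is necessary. It also remains open whether time-varying observers can always attain the order $\min\{n,l\}$, and how the order trades off against sensitivity to measurement noise.

\end{document}
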